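# An Exact Reduction of Adaptively Collected Human Feedback to I.I.D. Batches for LLM Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards for large language models (LLMs) use earlier votes to decide which models to compare next. The resulting log is not i.i.d., so inferential tools such as prediction-powered inference have been rederived one at a time, often assuming that the policy converges. We give a single reduction that applies to all of them. If every pair is selected with probability at least $\pi_{\min}$, a log of $T$ comparisons can be sorted into $O(\pi_{\min}^{-1}\log T)$ batches, each *exactly* i.i.d. from a known design given the earlier ones. No observation is lost, and nothing is assumed about the prompt distribution, the preferences, or convergence of the policy. The sorting is invertible, so the sequential experiment is Blackwell equivalent to a batched one. The number of batches is optimal up to a constant factor. A policy that never explores is covered once a small fraction of its log is replaced by fresh comparisons. As an application, tests that are valid for i.i.d. data yield finite-sample simultaneous rank confidence sets under adaptive sampling.

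## 1 Introduction

Human votes are the scarce resource in LLM evaluation, and platforms steer them toward informative or inexpensive comparisons (Chiang et al., 2024). Most tools for analyzing these votes were built for i.i.d. data. They include prediction-powered inference, the bootstrap, cross-fitting and permutation tests.

Sargent, Sun, Zhang and Liu (2026) carry one such tool over to adaptive sampling. Their PP-Rank estimator combines human votes with an LLM judge and is asymptotically normal under two conditions on the policy: each pair keeps a minimum selection probability, and the policy converges. Their work raises a broader question. Must each i.i.d. method be rebuilt for adaptive data, or can the data be brought into a form where the existing methods apply?

Two classical devices go part of the way. Rejection sampling extracts an i.i.d. sample, but it keeps only the exploration share of the votes, which is one tenth in the main experiments of Sargent et al. The stack-of-rewards model treats the votes on each pair as an i.i.d. sequence, but it fails when selection depends on prompts that do not repeat. By contrast, inference is simple if the policy was frozen during long batches, since each batch can be analyzed as an i.i.d. sample.

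We show that a policy updated after every vote produces a batched experiment as well, once the rounds are put in a different order. Give each round a *height*, equal to the probability accumulated so far of selecting its pair on its prompt. In these coordinates, the log is the part of a Poisson process lying below a rising surface. Exploration guarantees that the surface will rise by a known further amount everywhere, so every point in a thin layer above it will eventually be logged. Those points determine the next stretch of the policy. That stretch commits the surface to a new layer, whose shape is known before any of its points has been seen. The layers are the batches.

Our contributions are as follows.

1. **Method.** We give a randomized sorting rule that needs only the log and the policy that produced it.
2. **Theory.** The sorted log is exactly a batched experiment equivalent to the original (Theorem 1). Up to an $\varepsilon$ fraction of the sample size, the number of batches does not depend on $T$ (Corollary 1). Without this slack, the order $\pi_{\min}^{-1}\log T$ cannot be improved (Theorem 3).
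3. **Application.** Guarantees for i.i.d. tests transfer to adaptive data (Theorem 2). This gives rank sets valid for every sample size and number of models (Corollary 2). For prediction-powered intervals, the first-order loss of precision can be made arbitrarily small (Proposition 1).

## 2 Related Work

### 2.1 LLM Ranking and Prediction-Powered Inference

Rank confidence sets are usually built from pairwise tests (Mogstad et al., 2024). Prediction-powered inference (Angelopoulos et al., 2023) was applied to ranking by Chatzi et al. (2024) and extended to adaptive pair selection by Sargent et al. (2026). Avelar Menendez et al. (2026) study prompt-dependent rankings, and Frauen et al. (2026) study nonparametric scores. Our reduction acts on the data, so it does not depend on the choice of score.

### 2.2 Inference after Adaptive Experiments

One line of work assumes that the policy or its average stabilizes (Zhang and van der Laan, 2025; Guo and Xu, 2026; Shen et al., 2026). Another avoids convergence by reweighting a score or influence function (Hadad et al., 2021; Bibaut et al., 2021; Leiner et al., 2025, 2026). These results are asymptotic and concern particular estimators. Finite-sample methods exist for policy values (Waudby-Smith et al., 2024) and randomization hypotheses (Nair and Janson, 2023).

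Batched experiments have a separate theory, including combination tests (Lehmacher and Wassmer, 1999), batched least squares (Zhang et al., 2020) and limit experiments (Hirano and Porter, 2023). To our knowledge, an exact equivalence between sequential and batched contextual experiments has not been established before.

### 2.3 Couplings and Replay

Rejection sampling from bandit logs was developed by Li et al. (2011) and Dudík et al. (2012). For finitely many arms without contexts, Lattimore and Szepesvári (2020) describe the stack-of-rewards model, and Joulani et al. (2013) feed a sequential algorithm from queues of stored rewards. Our layers play the role of those queues.

The representation of a dependent sequence as Poisson points under a rising surface is the *soft local time* construction of Popov and Teixeira (2015), a relative of Poisson thinning (Lewis and Shedler, 1979). We take it from them. What we add is that the heights can be generated from a log without knowing the data distribution, and that exploration divides the region under the surface into predictable layers.

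## 3 Problem Setting

There are $K$ models, and $\mathcal A$ is the set of model pairs. Round $t$ proceeds as follows.

1. A context $X_t\sim P_X$ arrives, independently of the past. It contains the prompt, any unlabeled prompts that arrive with it, and any judge scores.
2. The platform draws $A_t\sim\pi_t(\cdot\mid X_t)$, where $\pi_t$ is a measurable function of the earlier rounds.
3. It observes feedback $Y_t\sim P(\cdot\mid X_t,A_t)$, drawn independently of the past given $(X_t,A_t)$.

The *log* is $(Z_1,\dots,Z_T)$, where $Z_t=(X_t,A_t,Y_t)$. Contexts and feedback take values in standard Borel spaces, and the law $P$ is otherwise arbitrary. The policy may use a recorded random seed, on which we condition throughout. The analyst knows the policy and can evaluate each $\pi_t$ on any context.

A *design* is a fixed kernel $q(a\mid x)$, and $P_q$ denotes the law of one round under $q$. An experiment is *batched* if its rounds are divided into consecutive batches and feedback becomes available only at the end of each batch. Thus neither the pair choices in a batch nor its length depend on that batch's feedback.

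One experiment *reproduces* another with error $\delta$ if some Markov kernel, not depending on $P$, maps the data of the first to within total variation distance $\delta$ of the data of the second, for every $P$. Two experiments are *Blackwell equivalent* if each reproduces the other with error zero. They then permit the same risk functions in every decision problem.

For ranking, let $\beta_1(P),\dots,\beta_K(P)$ be any population scores, and let $\mathrm{rk}_i=1+\#\{k:\beta_k>\beta_i\}$.

## 4 Sorting an Adaptive Log into Batches

### 4.1 Procedure

Fix a reference design $q_0>0$ and constants $r,\rho\in(0,1)$.

1. **Assign times.** Let $U_1<\dots<U_T$ be ordered uniform variables on $[0,1]$, independent of the log, and set $U_0=0$. Put $\pi_{(s)}=\pi_t$ for $s\in(U_{t-1},U_t]$, and $\pi_{(s)}=q_0$ for $s>U_T$.

2. **Assign heights.** Define
$$G_s(x,a)=\int_0^s\pi_{(u)}(a\mid x)\,du,\qquad H_t=G_{U_t}(X_t,A_t).$$

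3. **Form layers.** Let $s_j=1-(1-\rho)^j$ and $R_{-1}=0$, and define
$$R_j=G_{s_j}+r(1-s_j)\,q_0,\qquad j\ge0.\tag{1}$$

4. **Sort.** Place round $t$ in batch $j$ if $R_{j-1}(X_t,A_t)<H_t\le R_j(X_t,A_t)$. Shuffle each batch uniformly.

Let $N_j$ be the size of batch $j$, and set
$$\ell_0=r,\qquad \ell_j=(1-r)(s_j-s_{j-1})\quad(j\ge1),\qquad q_j=\frac{R_j-R_{j-1}}{\ell_j}.$$
For $j=0$, the last formula returns the reference design. For $j\ge1$, it gives
$$q_j=\frac{\bar\pi_j-rq_0}{1-r},\tag{2}$$
where $\bar\pi_j$ is the average of $\pi_{(s)}$ over $(s_{j-1},s_j]$.

### 4.2 Assumptions

**Assumption 1 (Exploration).** There are known constants $0<\gamma<1\le b$ such that $\gamma q_0\le\pi_t\le bq_0$ for every round, history, context and pair.

If every pair has probability at least $\pi_{\min}<1/|\mathcal A|$, the assumption holds with $q_0$ uniform, $\gamma=|\mathcal A|\pi_{\min}$ and $b=|\mathcal A|$. In that case $\gamma/b=\pi_{\min}$. If the policy only reweights pairs by bounded factors, $\gamma/b$ does not depend on $K$. Section 5 treats policies without exploration.

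### 4.3 Reduction Theory

Let $\mathcal G_{j-1}$ be generated by all the batch sizes and by the observations and heights in batches $0,\dots,j-1$.

**Theorem 1 (Exact reduction).** *Suppose Assumption 1 holds, and take $0<r\le\gamma$ and $\rho=r/b$. The following statements hold for every $P$ and $T$.*

*(i) Almost surely, every round belongs to exactly one batch. The sizes $(N_j)_{j\ge0}$ are multinomial with $T$ trials and probabilities $(\ell_j)_{j\ge0}$. The expected number of nonempty batches is at most*
$$2+\frac{1+\log^+(\rho T)}{\rho}.$$

*(ii) Each $q_j$ is a design determined by the earlier batches and their heights. Conditionally on $\mathcal G_{j-1}$, the observations in batch $j$ are i.i.d. from $P_{q_j}$.*

*(iii) The sorted log has the law of a batched experiment with $T$ rounds. This experiment is Blackwell equivalent to the sequential experiment, and both kernels preserve the multiset of observations.*

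The proof is in Appendix A. The policy may be discontinuous, may oscillate forever, and may use arbitrary machine learning on prompts and judge scores. Since the proof uses nothing specific to pairs, the theorem applies to any contextual bandit with finitely many actions.

The batches are not intervals of time. Batch $j$ must be analyzed under its design $q_j$, without the original time stamps or per-round propensities.

Allowing a small relative change in sample size removes the logarithm.

**Corollary 1 (A bounded number of batches).** *In the setting of Theorem 1, fix $\varepsilon\in(0,1)$ and let $J=\lceil\rho^{-1}\log(b/\varepsilon)\rceil$. Batches $0,\dots,J$ contain at least $(1-\varepsilon)T$ rounds in expectation. Conversely, an experiment with $J+2$ batches and at most $(1+2\varepsilon)T$ rounds reproduces the sequential experiment with error tending to zero as $T\to\infty$, uniformly over $P$ and over policies satisfying Assumption 1.*

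*Proof.* The first claim follows from $\sum_{j>J}\ell_j=(1-r)(1-\rho)^J\le(1-r)\varepsilon/b$.

For the second, collect batches $0,\dots,J$, followed by one batch of $\lfloor2\varepsilon T\rfloor$ rounds under $q_0$. By (2), $q_j\le bq_0/(1-r)$. All later batches can therefore be generated from this last batch by rejection sampling, with acceptance probability exactly $(1-r)/b$. The number of proposals needed is a sum of $T$ i.i.d. variables with mean at most $\varepsilon$, whose law depends on neither $P$ nor the policy. By the law of large numbers, the last batch suffices with probability tending to one. Now apply Theorem 1(iii). ∎

### 4.4 Simultaneous Inference for Ranking

From now on in this section, take $r\le\gamma/2$. By (2), every $q_j$ then lies in the convex set of designs
$$\mathcal Q=\{q:\ \gamma q_0/2\le q\le2bq_0\}.$$
We combine batches by the inverse normal rule of Lehmacher and Wassmer (1999). Let $\mathcal J$ be a nonempty collection of nonempty batches, selected using only their sizes, and let $N=\sum_{j\in\mathcal J}N_j$.

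**Theorem 2 (Transfer of validity).** *Let $S\in[-\infty,\infty)$ be a possibly randomized statistic computed from a design and a sample. Suppose that, for every $q\in\mathcal Q$ and for $n$ i.i.d. rounds from $P_q$,*
$$\mathbb P(S>x)\le1-\Phi(x)+e_n\qquad\text{for all }x.\tag{3}$$
*Let $S_j$ be its value on batch $j$ with design $q_j$, and put*
$$S^*=\sum_{j\in\mathcal J}\sqrt{N_j/N}\,S_j,\qquad e^*=\sum_{j\in\mathcal J}e_{N_j}.$$
*Conditionally on the batch sizes, $\mathbb P(S^*>x)\le1-\Phi(x)+e^*$ for all $x$. If the distribution function of $S$ is uniformly within $e_n$ of $\Phi$, that of $S^*$ is uniformly within $e^*$ of $\Phi$.*

*Proof.* Replace the $S_j$ by independent standard normal variables, one at a time, starting from the last. At the step for $S_j$, condition on $\mathcal G_{j-1}$, on the earlier statistics, and on the normal variables already inserted. The event that the sum exceeds $x$ becomes $\{S_j>x'\}$ for a fixed $x'$. By Theorem 1(ii) and (3), the replacement lowers its probability by at most $e_{N_j}$. Under the two-sided hypothesis, it changes the probability by at most $e_{N_j}$. The final sum is standard normal. ∎

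Any valid i.i.d. p-value $p\in(0,1]$ satisfies (3) with $S=\Phi^{-1}(1-p)$ and $e_n=0$. The proof also allows the statistic in each batch to be chosen using the earlier batches. For example, the judge may be retrained on them.

**Corollary 2 (Finite-sample rank confidence sets).** *For each $i\ne k$, let $S^{ik}$ satisfy (3) whenever $\beta_i\le\beta_k$. Certify that $i$ outperforms $k$ when*
$$1-\Phi(S^{ik,*})+e^*<\frac{\alpha}{K(K-1)}.$$
*Let $L_i$ count the models certified to outperform $i$, and let $D_i$ count those that $i$ is certified to outperform. For every $T$, $K$, $P$ and policy satisfying Assumption 1, with probability at least $1-\alpha$, all certifications are correct and*
$$1+L_i\le\mathrm{rk}_i\le K-D_i\qquad\text{for all }i.$$

*Proof.* By Theorem 2, each false ordering is certified with probability at most $\alpha/\{K(K-1)\}$. Apply a union bound. The rank inequalities hold whenever no false ordering is certified. ∎

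We next check that the reduction preserves precision for the target of Sargent et al. Suppose that feedback and judge predictions $f_a(X)$ lie in $[0,1]$, and let $\omega_i$ be the sum of the population win probabilities of model $i$. When finite, the best-fitting Bradley–Terry scores solve
$$\omega_i+\tfrac12=\sum_{k=1}^K\bigl(1+e^{\beta_k-\beta_i}\bigr)^{-1}.$$
The right side is one strictly increasing function evaluated at $\beta_i$. Hence $\beta_i>\beta_k$ exactly when $\omega_i>\omega_k$, a classical fact (Zermelo, 1929).

Write $\Delta=\omega_i-\omega_k=c_0+\sum_ac_a\mathbb E\,Y(a)$ with known coefficients, where $Y(a)$ is the feedback for pair $a$. The prediction-powered variable
$$W=c_0+\sum_ac_a\bar f_a(X)+\frac{c_A\{Y-f_A(X)\}}{q(A\mid X)}$$
has mean $\Delta$ under $P_q$. Here $\bar f_a$ averages the judge over the round's unlabeled prompts, which have the same distribution as the labeled prompt. The variance of $W$ is
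$$V(q)=v_0+\sum_a\mathbb E\left[\frac{c_a^2\{Y(a)-f_a(X)\}^2}{q(a\mid X)}\right],\tag{4}$$
where $v_0$ does not depend on $q$. The usual inverse-propensity estimator on the unsorted log has predictable variance $\bar V_T/T$, with $\bar V_T=T^{-1}\sum_tV(\pi_t)$.

In a sample of size $n$, add independent $N(0,n^{-1/4})$ noise to each $W$, which guards against degenerate variances. Let $S(\theta)$ be Student's statistic for the hypothesis $\Delta=\theta$.

**Proposition 1 (Precision).** *Let $q_0$ be uniform, and fix $K,\gamma,b$, a critical value $\kappa>0$, and $\varepsilon>0$. There are $r$ and $J$ such that the interval $\{\theta:|S^*(\theta)|\le\kappa\}$, built from batches $1,\dots,J$, has coverage $2\Phi(\kappa)-1+O(T^{-3/8})$. Its half-width $h_T$ satisfies*
$$Th_T^2\le\kappa^2(\bar V_T+\varepsilon)+o_p(1).$$
*Both statements hold uniformly over $P$ and over policies satisfying Assumption 1.*

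The proof is in Appendix B. For a policy converging to $\bar\pi$, we have $\bar V_T\to V(\bar\pi)$ in probability, so the usual prediction-powered Wald width is recovered up to $\varepsilon$. This comparison is for a common critical value. Corollary 2 uses a Bonferroni value, which is somewhat larger than the Gaussian maximum quantile that PP-Rank uses under convergence.

## 5 Exploration Requirements and Policy Updates

The exploration in Assumption 1 can be supplied after the experiment has ended.

**Corollary 3 (Arbitrary policies).** *Consider a log from any known policy, possibly deterministic. Let $q_0$ be uniform and fix $\gamma\in(0,1)$. Toss $T$ independent coins with heads probability $\gamma$. Form a new log by taking a fresh round under $q_0$ for each head and the next unused round of the old log for each tail. Theorem 1 and its consequences apply to the new log with $b=|\mathcal A|$.*

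*Proof.* Given the past rounds and coins, the new log uses the policy $\pi'_t=\gamma q_0+(1-\gamma)\pi_{\mathrm{next}}$, where $\pi_{\mathrm{next}}$ is the policy of the next unused old round. This satisfies the bounds in Assumption 1.

It remains to make the coins part of the recorded rounds. Given the past and $Z_t$, coin $t$ is heads with probability $p_t=\gamma q_0(A_t\mid X_t)/\pi'_t(A_t\mid X_t)$. Draw $\xi_t$ uniformly on $[0,p_t]$ after a head and on $(p_t,1]$ after a tail. Then $\xi_t$ is uniform and independent of the past and of $Z_t$, and the coin equals $\mathbf 1\{\xi_t\le p_t\}$. Treating $(Y_t,\xi_t)$ as the feedback puts the new log in the setting of Section 3. ∎

Theorem 1(iii) also has an operational meaning. A platform can run the batched experiment directly and obtain the same joint distribution of conclusions and total comparison cost. With minimum selection probability $\pi_{\min}$, it needs $O(\pi_{\min}^{-1}\log T)$ policy updates in expectation. The next result shows that no other batching scheme does better in general, even approximately.

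**Theorem 3 (The number of batches is optimal).** *Let $K\ge3$ and*
$$T^{-1/2}\le\pi_{\min}\le\min\left\{\frac1{22},\frac1{2|\mathcal A|}\right\}.$$
*There are a finite context space and a policy with binary feedback and minimum selection probability $\pi_{\min}$ for which the following holds. Suppose a batched experiment has at most $T$ rounds and uses at most $B$ batches in expectation under every $P$. If it reproduces the sequential experiment with error $\delta$, then*
$$\delta\ge1-\frac{50\,B\,\pi_{\min}}{\log T}-o(1),$$
*where the last term depends only on $T$.*

The proof is in Appendix C. It uses a worst-case instance in which the policy abandons a pair at a moment that cannot be anticipated. A batched design that samples far past this moment uses more comparisons of that pair than later exploration can account for.

## 6 Discussion

Under a minimum selection probability, a sequential contextual experiment contains exactly the information of a batched experiment, and the required number of batches is of order $\pi_{\min}^{-1}\log T$. A testing procedure that has been validated uniformly over known i.i.d. designs can therefore be used on adaptively collected feedback without a new martingale analysis or a convergence assumption.

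The reduction has three limitations. First, it requires evaluating earlier policies on later contexts, so recording only the realized propensities is not enough. Second, the leading adaptive batches have about $\rho T$ rounds. When this number is small, exact tests remain valid, but large-sample approximations within batches may be poor. We have not studied this tradeoff numerically. Third, $P$ must not change over time, because the sorting mixes rounds from different periods.

## Appendix A: Proof of Theorem 1

Let $\mu(dx,\{a\},dy)=P_X(dx)P(dy\mid x,a)$, a measure of total mass $|\mathcal A|$. Regard designs and surfaces as functions of $z=(x,a,y)$ that ignore $y$. Then $P_q$ has density $q$ with respect to $\mu$. Extend the policy by $\pi_t=q_0$ for $t>T$.

**Step 1: The sweep.** Take a configuration of points $(z,h)$ with $h>0$ and with finitely many points below any given height. Start from the surface $G_0=0$ and raise it at rate $\pi_1(z)$ until it touches a point. Call this point $(Z_1,H_1)$ and the time $U_1$. Compute $\pi_2$ from $Z_1$, raise the surface at rate $\pi_2(z)$ until it touches another point, and continue. If no points remain, keep the current rate. Ties will have probability zero and may be broken by any fixed rule.

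This *sweep* is a measurable operation that does not involve $P$. By induction on the points touched, it has the following locality property.

> (L) Deleting points that lie strictly above $G_s$ does not change the sweep on $[0,s]$.

**Step 2: Sweeping a Poisson process generates the log.** This step is the soft local time argument of Popov and Teixeira (2015). Let $\eta$ be a Poisson process with intensity $\mu(dz)\,dh$ on $\{h>0\}$.

The map $(z,h)\mapsto(z,h/\pi_1(z))$ sends $\eta$ to a Poisson process with intensity $P_{\pi_1}(dz)\,ds$. This is a unit-rate process with i.i.d. marks from $P_{\pi_1}$. Hence $U_1$ is standard exponential and $Z_1\sim P_{\pi_1}$ is independent of it. By memorylessness, the remaining points, with heights measured from $G_{U_1}$, form an independent copy of $\eta$.

Repeat the argument conditionally on the past. The sequence $(Z_t)$ has the law of the adaptive log, and $(U_t)$ is a unit-rate Poisson process independent of $(Z_t)$.

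Let $E=\{U_T\le1<U_{T+1}\}$, an event of positive probability. Conditionally on $E$, the log $(Z_1,\dots,Z_T)$ keeps its law, and $U_1,\dots,U_T$ are ordered uniforms independent of it. The surfaces and heights on $[0,1]$ are then exactly those of Section 4.1. It therefore suffices to analyze the sweep of $\eta$ and condition on $E$ at the end.

**Step 3: Each layer is determined by those below it.** Define $R_j$ by (1). Since $\bar\pi_j\ge\gamma q_0\ge rq_0$, formula (2) shows that $q_j$ is a design. In particular, $R_j\ge R_{j-1}$, and
$$\int(R_j-R_{j-1})\,d\mu=\ell_j\tag{5}$$
is deterministic.

The surface $R_0=rq_0$ is deterministic. For $j\ge1$, we have $s_j-s_{j-1}=\rho(1-s_{j-1})$ and $b\rho=r$. Therefore
$$G_{s_j}\le G_{s_{j-1}}+b(s_j-s_{j-1})q_0=G_{s_{j-1}}+r(1-s_{j-1})q_0=R_{j-1}.\tag{6}$$
Let $\eta_j$ be the restriction of $\eta$ to the layer $\{R_{j-1}<h\le R_j\}$. By (6) and (L), sweeping only the points of $\eta_0,\dots,\eta_{j-1}$ up to time $s_j$ yields the true surface $G_{s_j}$. Thus $R_j$ and $q_j$ are measurable functions of $\eta_0,\dots,\eta_{j-1}$, and these functions do not involve $P$.

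**Step 4: The layers are conditionally Poisson.** We claim that, given $\eta_0,\dots,\eta_{j-1}$, the part of $\eta$ above $R_{j-1}$ is Poisson with intensity $\mu(dz)\,dh$ on that region.

This is clear for $j=0$. Suppose it holds for $j$. By Step 3, the conditioning fixes $R_j$. A Poisson process has independent restrictions to disjoint fixed sets. Hence $\eta_j$ and the part of $\eta$ above $R_j$ are conditionally independent Poisson processes, which proves the claim for $j+1$.

By (5), the layers can therefore be generated successively as follows.

- **(a)** Draw $N_j\sim\mathrm{Poisson}(\ell_j)$ independently of the past.
- **(b)** Compute $R_j$ and $q_j$ from the earlier layers.
- **(c)** Draw $N_j$ i.i.d. rounds from $P_{q_j}$. Give a round $z$ an independent uniform height in $(R_{j-1}(z),R_j(z)]$.

Because the $\ell_j$ are deterministic, the joint law is unchanged if all the independent counts $N_j$ are drawn first.

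**Step 5: Conditioning on the total.** Since $s_j\to1$, the surfaces $R_j$ increase to $G_1$. All rates are positive, and almost surely no $U_t$ equals $1$. The layers thus partition the points with $U_t\le1$, and $E=\{\sum_jN_j=T\}$ up to a null set.

Conditioning on $E$ changes the law of the counts to the multinomial law, since $\sum_j\ell_j=1$. It leaves steps (b) and (c) unchanged. This proves (ii) and the first two claims of (i).

For the number of batches, note that $\mathbb P(N_j>0\mid E)\le\min(1,T\ell_j)$. With $j_0=\lceil\rho^{-1}\log^+(\rho T)\rceil$,
$$\sum_{j>j_0}T\ell_j\le Te^{-\rho j_0}\le1/\rho.$$
The expected number of nonempty batches is at most $1+j_0+1/\rho$, which completes (i).

**Step 6: Equivalence.** Drawing multinomial counts and then performing (b) and (c) is a batched experiment that a platform can run without knowing $P$. By Steps 2–5, the sorting procedure maps the sequential log to data with exactly its law. Conversely, by (L), sweeping the union of the layers returns $(Z_1,\dots,Z_T)$ in the original order. Neither operation depends on $P$ or changes the multiset of observations. This proves (iii). ∎

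## Appendix B: Proof of Proposition 1

On $\mathcal Q$, the variable $|W|$ is bounded by a constant $M$ depending only on $K$ and $\gamma$. Let $\tau=n^{-1/8}$, and let $\xi$ be an independent standard normal variable. Then
$$\mathbb E|W-\Delta+\tau\xi|^3\le4\{2MV(q)+2\tau^3\}\le8(M+\tau)\{V(q)+\tau^2\}.$$
The standardized third absolute moment is thus at most $8(M+\tau)/\tau$.

Bentkus and Götze (1996) show that the Kolmogorov distance between Student's statistic and $\Phi$ is at most an absolute constant times this moment divided by $\sqrt n$. Hence $S(\Delta)$ satisfies the two-sided hypothesis of Theorem 2 with $e_n=O(n^{-3/8})$, uniformly over $P$ and $q\in\mathcal Q$. For fixed $r$ and $J$, we have $N_j\ge T\ell_j/2$ for all $1\le j\le J$ outside an event of exponentially small probability. This proves the coverage claim.

Let $\hat\sigma_j^2$ be the sample variance in batch $j$. The function $S^*(\theta)$ is affine with slope $-\sum_jN_j/(\sqrt N\hat\sigma_j)$. A harmonic mean is at most the corresponding quadratic mean, so
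$$Th_T^2\le\kappa^2\,\frac TN\sum_{j=1}^J\frac{N_j}N\,\hat\sigma_j^2.$$
By Theorem 1 and Chebyshev's inequality, $\hat\sigma_j^2-V(q_j)\to0$ and $N_j/T\to\ell_j$ in probability, uniformly. Consequently,
$$Th_T^2\le\frac{\kappa^2}{(1-r)s_J^2}\sum_{j=1}^J(s_j-s_{j-1})V(q_j)+o_p(1).$$

By (4), $V$ is convex, bounded, and Lipschitz in the supremum norm on $\mathcal Q$. It is also nonnegative. By (2), $\|q_j-\bar\pi_j\|_\infty\le2r$. Jensen's inequality therefore bounds the last sum by
$$\int_0^1V(\pi_{(s)})\,ds+Cr,$$
where $C$ depends only on $K$ and $\gamma$.

Given the log, this integral is a combination of bounded numbers weighted by uniform spacings. Its mean is $\bar V_T+O(1/T)$ and its variance is $O(1/T)$. Since $\bar V_T$ is bounded, the width claim follows by taking $r$ small and then $J$ large. ∎

## Appendix C: Proof of Theorem 3

We construct a task that the sequential experiment solves with probability $1-o(1)$, but that a design with few batches rarely solves. Throughout, $T$ is larger than an absolute constant.

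**Parameters.** Write $\nu=\pi_{\min}$, $p=1-(|\mathcal A|-1)\nu\ge1/2$ and $k=\lceil3\log_2T\rceil$. Define
$$u_j=\tfrac T4(1-11\nu)^j,\qquad d_j=\lfloor p(T-u_j)\rfloor,\qquad m_j=d_j+2k+4\nu u_j,$$
and let $I_j=[d_j-k,\ m_j+k]$. Keep the indices $j=0,\dots,J-1$ for which $u_j\ge T^{2/3}$. Since $-\log(1-11\nu)\le16\nu$,
$$J\ge\frac{\log(T^{1/3}/4)}{16\nu}\ge\frac{\log T}{50\nu}.\tag{7}$$
We have $\nu u_j\ge T^{1/6}$, so
$$d_{j+1}-d_j\ge5.5\,\nu u_j-1>4k+4\nu u_j.$$
The intervals $I_j$ are therefore disjoint and increasing, and $J\le T$.

**Instances and task.** Contexts are uniform on $\mathbb F_2^T$. Fix two distinct pairs $a_1,a_2$. For $a\ne a_1$, let the feedback be $\varphi(x,a)$, where $\varphi$ is a table of independent fair bits drawn once. In instance $j$, draw $w$ uniformly from $\mathbb F_2^{d_j}$, and let the feedback for $a_1$ be the inner product of $w$ with the first $d_j$ coordinates of $x$. Choose $j$ uniformly.

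The task is to report $w$ together with at least $T-m_j$ distinct entries of $\varphi$, with no mistakes.

We also use a *null instance*, in which each comparison of $a_1$ returns a fresh fair bit. Consider any design under instance $j$. While fewer than $d_j-k$ comparisons of $a_1$ have been made, the first $d_j$ coordinates of a new context lie in the span of those already assigned to $a_1$ with probability at most $2^{-k}$. Outside that span, the feedback for $a_1$ is a fresh fair bit. A union bound over rounds gives the following coupling.

> (C) With probability at least $1-T2^{-k}$, the runs under instance $j$ and under the null agree, including feedback, through the $(d_j-k)$th comparison of $a_1$. The two runs use the same contexts and design randomization throughout.

**The sequential policy succeeds.** Initially, the policy selects $a_1$ with probability $p$ and every other pair with probability $\nu$, ignoring the context. Whenever the count of $a_1$ reaches $d_i+k$ for some $i$, it checks whether the feedback for $a_1$ is a linear function of the first $d_i$ coordinates. At the first successful check, it solves for $w$ and permanently exchanges the probabilities of $a_1$ and $a_2$.

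Under instance $j$, each of the following holds with probability $1-o(1)$, uniformly in $j$.

- *No check with $i<j$ succeeds.* Here $d_i+k\le d_j-k$. Under the null, such a check succeeds with probability at most $2^{-k}$. Apply (C) and a union bound.
- *The count reaches $d_j+k$ after round $\lceil T-2u_j\rceil$ and by round $T$.* Failure requires a binomial count to deviate from its mean by at least $u_j/4$. By Hoeffding's inequality, this has probability at most $2e^{-T^{1/3}/8}$.
- *The check at $j$ identifies $w$.* It succeeds automatically, and $d_j+k$ uniform vectors span $\mathbb F_2^{d_j}$ with probability at least $1-2^{-k}$.
- *At most $4\nu u_j+k$ further comparisons of $a_1$ occur.* Their number is dominated by a variable $D\sim\mathrm{Bin}(\lfloor2u_j\rfloor,\nu)$. Markov's inequality for $2^D$ bounds the failure probability by $e^{2\nu u_j}2^{-4\nu u_j-k}\le2^{-k}$.
- *All contexts are distinct.* This fails with probability at most $T^22^{-T}$.

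On these events, the policy learns $w$ and compares $a_1$ at most $m_j$ times. It observes at least $T-m_j$ distinct entries of $\varphi$ and solves the task.

**A batched design rarely succeeds.** Let $n_1$ be its total number of comparisons of $a_1$. Given $j$ and the data, $w$ is uniform on the solutions of the observed linear equations, and unobserved entries of $\varphi$ are independent fair bits.

If $n_1<d_j-k$, the design guesses $w$ with probability at most $2^{-k}$. If $n_1>m_j+k$, it must guess more than $k$ entries of $\varphi$. Its success probability under instance $j$ is thus at most $\mathbb P_j(n_1\in I_j)+2^{-k}$.

Suppose that $n_1\in I_j$ and that the agreement in (C) holds. Consider the batch containing the $(d_j-k)$th comparison of $a_1$. Its pair choices and length depend on feedback only through earlier batches, so they agree in the two runs. At the end of this batch, the count of $a_1$ lies between $d_j-k$ and $n_1$, and hence in $I_j$. It follows that
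$$\mathbb P_j(n_1\in I_j)\le\mathbb P_{\mathrm{null}}(\text{some batch ends with the count of }a_1\text{ in }I_j)+T2^{-k}.$$
The null run does not depend on $j$, and the $I_j$ are disjoint. The null probabilities therefore sum over $j$ to at most $B$. Averaging over $j$, the batched design succeeds with probability at most $B/J+o(1)$.

**Conclusion.** If the batched experiment reproduces the sequential one with error $\delta$, it can solve the task with probability at least $1-\delta-o(1)$. Hence $\delta\ge1-B/J-o(1)$, and (7) gives the result. ∎
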